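# Estimation of regression coefficients under unknown low-dimensional error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a linear regression model with a bounded random design and $q$-variate errors $V_i+\sigma Z_i$. Here $Z_i$ is standard normal, $\sigma\ge0$ is unknown, and the distribution of $V_i$ is unknown and may be singular. Let $R_i$ be the distance from $V_i$ to its nearest neighbour in the sample. Under a transversality condition between this distribution and the design, we show that $\{\sum_i\max(R_i,\sigma)^{-2}\}^{-1/2}$ is the local minimax error for the regression coefficients, over small Lipschitz deformations of the distribution and up to logarithmic factors in the sample size. A single estimator attains it. When $\sigma=0$ and the distribution is also regular of dimension $D$, the resulting rate is $n^{2/D}$ for $D\le2$ and $n^{1/2+1/D}$ for $D\ge2$, up to logarithms. For scalar errors and a design with nonsingular covariance, transversality can be dropped if the difference of two errors has centre exponent $\xi<1$, and the rate is then $n^{2/\xi+o(1)}$. The estimator is drawn from a confidence region which is valid under every error distribution.

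**Keywords** Adaptive estimation · Centre exponent · Correlation dimension · Local minimax rate · Nearest neighbour · Regression

## 1 Introduction

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent and identically distributed observations satisfying
$$Y_i=X_i\beta_0+U_i,\tag{1}$$
where $Y_i\in\mathbb R^q$, $X_i$ is a $q\times d$ matrix, $U_i$ is independent of $X_i$, and both $\beta_0\in\mathbb R^d$ and the distribution of $U_i$ are unknown. For $q=1$, Lai and Lee (2013) consider symmetric errors for which
$$\mathbb P(|U_1|\le t)=t^{\zeta}L(t),\qquad L\text{ slowly varying at }0,\tag{2}$$
and estimate the centre exponent $\zeta$ from the reciprocals of small residuals. One of their motives is that $\zeta$ tells us how well $\beta_0$ can be estimated. If $1\ne\zeta<2$, suitable $L_p$ estimators converge at the rate $n^{1/\zeta}$, up to a slowly varying factor: see Arcones (1999) and Lai and Lee (2005, 2008). The corresponding error has the order of $(\sum_i|U_i|^{-2})^{-1/2}$.

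Condition (2) does not require a density, and it describes the distribution at only one point. A distribution without a density can be just as concentrated around every point of its support. Examples are Cantor distributions when $q=1$, and distributions on curves and surfaces when $q>1$. Each such point is a potential source of information about $\beta_0$, but the statistician does not know where these points are. We ask how much of this information can be recovered.

The answer is obtained by replacing the distance of an error from the centre by its distance from the nearest other error. To cover nearly singular distributions as well, we write
$$U_i=V_i+\sigma Z_i,\tag{3}$$
where $V_i$ has distribution $F$, $Z_i$ is an independent standard normal vector and $\sigma\ge0$. Taking $\sigma=0$ shows that (3) is no restriction in itself. Let $R_i$ be the distance from $V_i$ to $\{V_j:j\neq i\}$, and put
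$$\Delta_n=\Big\{\sum_{i=1}^n\max(R_i,\sigma)^{-2}\Big\}^{-1/2}.\tag{4}$$
We prove the following for bounded designs, up to logarithmic factors in the sample size.

- For every $F$, no estimator has error smaller than $\Delta_n$ uniformly over small Lipschitz deformations of $F$.
- One estimator, which uses no knowledge of $F$ or $\sigma$, attains $\Delta_n$ whenever a transversality condition holds. Roughly, the condition says that a wrong value of $\beta$ moves residuals off the support of $F$. No symmetry or moments are assumed.
- For $q=1$ and a design with nonsingular covariance, the same estimator has the rate $n^{2/\xi+o(1)}$ whenever the difference $U_1-U_2$ satisfies (2) with an exponent $\xi<1$. If $U_1$ also satisfies (2), then $\xi\le2\zeta$, so this exponent is never smaller than $1/\zeta$.

Estimation with an unknown error distribution has a long history. Stone (1975) and Bickel (1982) attain the Fisher information bound under symmetry, and Stone's location estimator has error $o_p(n^{-1/2})$ when the information is infinite. Gupta et al. (2023) give a finite-sample version for symmetric distributions with finite variance. Their bound involves a smoothing radius of order at least $n^{-1/13}$, and so is never of smaller order than $n^{-1/2-1/13}$. Faster adaptive rates are obtained by Kao et al. (2024) for compactly supported densities, by Compton and Valiant (2025) and Compton and Schramm (2026) for mixtures of symmetric log-concave densities, and by Wang and Gao (2026) for symmetric densities with monotone hazard rates. These results concern scalar errors with densities, and their benchmark is the Hellinger modulus of the known distribution. That benchmark is of little use here, since translates of a singular distribution are often mutually singular. Compton and Valiant (2025) show that it can be unattainable even for unimodal densities.

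The closest result in spirit is that of Castillo and Cator (2011). For the shift of an unknown non-differentiable signal in Gaussian white noise, they find rates which are faster than the usual one but slower than for a known signal. The idea of choosing parameters which make the residuals look concentrated appears in signal processing (Leung and Huang 1996) and in point set registration (Tsin and Kanade 2004). We know of no earlier minimax rates for $\beta_0$ under unknown singular continuous errors.

Section 2 states the results. Section 3 constructs the estimator, and Sect. 4 gives examples. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Theory

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Distances, diameters and Lipschitz constants in $\mathbb R^q$ refer to $\|\cdot\|$, as do the closed balls $B(u,s)$. For a finite measure $F$ and real $\nu,s>0$, define
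$$J_\nu(s;F)=\nu\int\min\{1,\nu F(B(u,s))\}\,F(\mathrm du).\tag{5}$$
For a distribution $F$, the quantity $J_n(s)=J_n(s;F)$ is comparable with the expected number of indices $i$ having $R_i\le s$. For $\nu>1$, put
$$\delta_\nu=\delta_\nu(F,\sigma)=\inf\{s\,J_\nu(s)^{-1/2}:\ s>\sigma,\ J_\nu(s)\ge1\}.\tag{6}$$
Since $J_\nu(s)/\nu$ is nondecreasing in both $\nu$ and $s$, the function $\nu^{1/2}\delta_\nu$ is nonincreasing. Throughout, we set
$$n_-=n/(\log n)^6,\qquad n_+=n(\log n)^6 .$$
The first lemma shows that (6) is a deterministic version of (4).

**Lemma 1** *Uniformly in $F$ and $\sigma$, $\mathbb P(\delta_{n_+}\le\Delta_n\le\delta_{n_-})\to1$.*

Let $S$ be the support of $F$. For a unit vector $e\in\mathbb R^d$, let $\Sigma_e=\operatorname{Cov}(X_1e)$. This $q\times q$ matrix describes how the residuals spread when $\beta$ moves in the direction $e$. Our conditions involve a constant $A\ge1$.

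**(B)** Almost surely, $|X_1e|\le A$ for all unit vectors $e$.

**(T)** For a unit vector $e$ and $s>0$, let $S(e,s)$ be the set of $u\in S$ such that
$$\operatorname{dist}(u+\Sigma_e^{1/2}v,\,S)\ge s\quad\text{for some }v\text{ with }|v|\le As .$$
Then $J_\nu(s;F|_{S(e,s)})\ge A^{-1}J_\nu(s;F)$ for all $e$, $s$ and $\nu$.

The transversality condition (T) is easily checked in two broad situations.

**Lemma 2** *Assume* (B). *Then* (T) *holds, after enlarging $A$, in each of the following cases.*

(i) *For some $D\ge0$ and all $z$, $s>0$ and $\rho\ge1$, the set $S\cap B(z,\rho s)$ can be covered by $A\rho^D$ balls of radius $s$. In addition, for some integer $k>D$, every $\Sigma_e$ has $k$ eigenvalues not less than $1/A$. The new constant depends only on $A$, $D$, $k$ and $q$.*

(ii) *$S$ is a compact $C^1$ submanifold without boundary, of dimension $D\ge1$. The distribution $F$ has a density on $S$ which is bounded away from $0$ and $\infty$, and $\Sigma_e\ne0$ for all $e$.*

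In case (i) the distribution on $S$ is arbitrary. It may have atoms, poles, or components of different dimensions.

In Sect. 3 we construct from the data alone a set $\mathcal C_n\subset\mathbb R^d$, and we let $\hat\beta$ be any point of it.

**Theorem 1**

(i) *For $n\ge n_0(d,q)$ and all distributions of $U_1$ and $X_1$, $\mathbb P(\beta_0\in\mathcal C_n)\ge1-1/n$.*

(ii) *Assume* (B) *and* (T). *For $n\ge n_0(A,d,q)$, with probability at least $1-1/n$,*
$$\beta_0\in\mathcal C_n\subset\{\beta:|\beta-\beta_0|\le\delta_{n_-}(F,\sigma)\},$$
*and hence $|\hat\beta-\beta_0|\le\delta_{n_-}(F,\sigma)$.*

The theorem is uniform, so $F$ and $\sigma$ may vary with $n$. If $\sigma=0$ and $F$ has an atom of mass at least $1/n_-$, then $\delta_{n_-}=0$ and $\beta_0$ is recovered exactly.

An intercept is not identified without some restriction on the errors. If $U_1$ is known to be symmetric, we multiply each pair $(Y_i,X_i)$ by an independent random sign. This preserves (1) and turns $\Sigma_e$ into $\mathbb E\{X_1e(X_1e)^{\mathrm T}\}$. Our results then cover intercepts and the symmetric location problem.

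For the lower bound, let $\mathcal L(\epsilon)$ be the class of maps $\Phi:\mathbb R^q\to\mathbb R^q$ for which $u\mapsto\Phi(u)-u$ is $\epsilon$-Lipschitz. Let $\mathbb P_{\Phi,\beta_0}$ denote probability under (1) with $U_i=\Phi(V_i)+\sigma Z_i$.

**Theorem 2** *Assume* (B), *and let $\epsilon\in(0,1/2]$. Estimators may depend on $F$, $\sigma$ and the distribution of $X_1$.*

(i) *For $n\ge n_0(A,q,\epsilon)$, every $F$ and $\sigma$, and every estimator $\tilde\beta$,*
$$\sup_{\Phi\in\mathcal L(\epsilon),\ \beta_0}\mathbb P_{\Phi,\beta_0}\{|\tilde\beta-\beta_0|\ge\delta_{n_+}(F,\sigma)\}\ge 2/5 .$$

(ii) *Fix $F$ and $\sigma$ such that $\delta_\nu\ge\nu^{-a}$ for some $a>0$ and all large $\nu$. For every sequence of regression equivariant estimators $\tilde\beta_n$, there is a single $\Phi\in\mathcal L(\epsilon)$ with*
$$\limsup_n\mathbb P_{\Phi,\beta_0}(|\tilde\beta_n-\beta_0|\ge\delta_{n_+})\ge1/2 .$$

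*If $F$ is symmetric, both parts hold with $\Phi$ restricted to odd maps, so that the errors remain symmetric.*

Define the local minimax error $\mathcal R_n(F,\sigma,\epsilon)$ as the infimum of those $x\ge0$ for which some estimator satisfies $\mathbb P_{\Phi,\beta_0}(|\tilde\beta-\beta_0|>x)\le1/3$ for all $\Phi\in\mathcal L(\epsilon)$ and all $\beta_0$.

**Corollary 1** *Assume* (B), (T) *and $0<\epsilon\le1/(4A^2)$. For $n\ge n_0(A,d,q,\epsilon)$,*
$$\delta_{n_+}(F,\sigma)\le\mathcal R_n(F,\sigma,\epsilon)\le2\delta_{n_-}(F,\sigma),$$
*and $\hat\beta$ attains the upper bound.*

Thus a statistician who is told $\sigma$, and is told $F$ up to an arbitrarily small fixed Lipschitz distortion, saves at most a polylogarithmic factor in sample size over $\hat\beta$.

The rate is explicit when $F$ has a single dimension $D>0$. Put
$$\gamma_n=\begin{cases}n^{-2/D}+\sigma^{1-D/2}n^{-1}+\sigma n^{-1/2},&D<2,\\[2pt] n^{-1/2-1/D}+\sigma n^{-1/2},&D\ge2.\end{cases}$$

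**Corollary 2** *Assume* (B) *and* (T), *and that $S$ can be covered by $As^{-D}$ balls of radius $s$ for every $s\le1$. Then, for a constant $a=a(D)$ and large $n$,*
$$\mathbb P\{|\hat\beta-\beta_0|\le\gamma_n(\log n)^a\}\ge1-1/n .$$
*If also $F(B(u,s))\le As^D$ for all $u$ and $s$, then, for $\epsilon$ as in Corollary 1 and large $n$,*
$$\gamma_n(\log n)^{-a}\le\mathcal R_n(F,\sigma,\epsilon)\le\gamma_n(\log n)^a .$$

We call $F$ *regular of dimension $D$* if it satisfies the covering and mass conditions of this corollary. The change at $D=2$ can be read from (4) with $\sigma=0$. For $D>2$, the sum is governed by typical observations, whose nearest neighbours are at distance $n^{-1/D}$. For $D<2$, it is governed by the closest few of the roughly $n^2/2$ pairs, which are at distance $n^{-2/D}$. This parallels the change at $\zeta=2$ under (2).

In the second of these regimes we need no condition on the support. Let
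$$\Gamma(t)=\mathbb P(\|U_1-U_2\|\le t),\qquad b_\nu=\inf\{t>0:\nu^2\Gamma(t)\ge1\}.$$
The function $\Gamma$ is the correlation integral of Grassberger and Procaccia (1983).

**(C)** For some $D\ge0$, $\Gamma(\rho t)\le A\rho^D\Gamma(t)$ for all $t>0$ and $\rho\ge1$. For some integer $k>D$, every $\Sigma_e$ has $k$ eigenvalues not less than $1/A$.

**Theorem 3** *Take $\sigma=0$, and assume* (B) *and* (C). *For $n\ge n_0(A,D,d,q)$, with probability at least $1-1/n$,*
$$\beta_0\in\mathcal C_n\subset\{\beta:|\beta-\beta_0|\le b_{n_-}\}.$$
*If $D\le2$, then $\delta_\nu\ge b_\nu/(2\sqrt A)$, so that Theorem 2 gives the lower bound $b_{n_+}/(2\sqrt A)$.*

**Corollary 3** *Let $q=1$ and $\sigma=0$, and let $X_1$ be bounded with nonsingular covariance matrix. Suppose that $U_1-U_2$ satisfies (2) with an exponent $\xi\in(0,1)$. Then $|\hat\beta-\beta_0|\le n^{-2/\xi+o(1)}$ with probability tending to one. Moreover, $\mathcal R_n(F,0,\epsilon)=n^{-2/\xi+o(1)}$ for each $\epsilon\in(0,1/2]$.*

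Since $\Gamma(2t)\ge\mathbb P(|U_1|\le t)^2$, we have $\xi\le2\zeta$ whenever both exponents exist. The restriction $\xi<1$ cannot be removed, because normal errors have $\xi=1$ and admit only the rate $n^{1/2}$. The same example shows that the lower bound in Theorem 2 is not attainable without some condition like (T) or (C).

## 3 Estimation algorithm

We test whether the residuals at a trial value $\beta$ are independent of the covariates, and collect the values which pass. Compton and Schramm (2026) use this principle with interval counts. Our statistic uses a smoothed mean shift vector (Fukunaga and Hostetler 1975), computed from one set of residuals and evaluated at another.

The bandwidth is allowed to be so small that the mean shift vector is mostly noise, and most residuals may have no neighbour at all. Dividing by a local count stops crowded regions from dominating, as in the closeness test of Chan et al. (2014). Uniformity in $\beta$ and in the bandwidth comes from a majority vote over blocks, analysed by a Vapnik–Chervonenkis argument as in Depersin (2020).

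Let $\kappa(z)=\prod_{l=1}^q\{\max(1-z_l^2,0)\}^2$. This kernel is supported on $B(0,1)$, is at most 1, and has a Lipschitz gradient.

*Step 1.* Set $K=\lceil(\log n)^2\rceil$ and $m=\lfloor n/(3K)\rfloor$. Form $K$ disjoint blocks of $3m$ observations. Within a block, number the observations $1,\dots,3m$.

*Step 2.* For $\beta\in\mathbb R^d$, $s>0$ and $\theta\in\{0,1\}$, calculate in each block the scaled residuals $r_i=(Y_i-X_i\beta)/s$ and
$$N(z)=\#\{j\le m:\|z-r_j\|\le2\},\qquad a(z)=N(z)^{-\theta}\sum_{j=1}^m\nabla\kappa(z-r_j),$$
with $a(z)=0$ if $N(z)=0$. Put $\psi(u)=\int\kappa(z-u)a(z)\,\mathrm dz$.

*Step 3.* Calculate
$$T=\sum_{i=m+1}^{2m}(X_i-X_{i+m})^{\mathrm T}\psi(r_i),\qquad Q=\sum_{i=m+1}^{2m}|(X_i-X_{i+m})^{\mathrm T}\psi(r_i)|^2 .$$
The block *rejects* $(\beta,s,\theta)$ if $|T|^2>10Q$.

*Step 4.* Let $\mathcal C_n$ be the set of $\beta$ such that, for every $s$ and $\theta$, at most $K/2$ blocks reject $(\beta,s,\theta)$. Return a point $\hat\beta$ of $\mathcal C_n$, or $\hat\beta=0$ if $\mathcal C_n$ is empty.

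The proof of Lemma 4 shows that $T$ and $Q$ are piecewise polynomial in the scaled residuals and the covariates. Hence $\mathcal C_n$ is semialgebraic and $\hat\beta$ can be chosen measurably. Theorem 1(ii) uses $\theta=1$, and Theorem 3 uses $\theta=0$.

## 4 Examples

In these examples the designs are bounded, and rates are given up to logarithmic factors.

*Example 1* Let $q=1$, and let the design have nonsingular covariance. Take the errors to be an equal mixture of $N(0,1)$ and the middle-third Cantor distribution on $[-1,1]$. They are symmetric and satisfy (2) with $\zeta=1$, so their central shape is the same as that of normal errors. However, $\Gamma(t)$ has exact order $t^{D}$ as $t\to0$, with $D=\log2/\log3$. Theorem 3 gives the rate $n^{2/D}\approx n^{3.17}$, which is locally minimax.

*Example 2* Two point clouds are sampled independently from the same unknown closed $C^1$ curve or surface, with a density bounded away from $0$ and $\infty$. The second cloud is translated by $\beta_0$, and the points are not matched. This is (1) with $X_i$ equal to $0$ or to the identity matrix, each with probability $1/2$. By Lemma 2(ii) and Corollary 2, the translation can be estimated at the rate $n^2$ for a curve and $n$ for a surface. For a closed three-dimensional manifold the rate is $n^{5/6}$. The same rates hold for the slope matrix in ordinary multivariate regression with such errors, provided that the covariates have nonsingular covariance.

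*Example 3* In a panel with $q$ periods, let the rows of $X_i$ be independent with nonsingular covariance matrices. Suppose that the errors follow a nonlinear factor model $U_i=\Psi(\lambda_i)+\sigma Z_i$, where $\Psi$ is an unknown bi-Lipschitz map from $\mathbb R^D$ into $\mathbb R^q$ and $D<q$. By Lemma 2(i), Corollary 1 holds for every distribution of the factors $\lambda_i$. For a single bounded factor with a bounded density, the local minimax error is $n^{-2}+\sigma^{1/2}n^{-1}+\sigma n^{-1/2}$.

## 5 Conclusion and discussion

Under (B) and (T), the sum of the reciprocal squared nearest-neighbour distances, truncated at $\sigma$, plays the part of the total Fisher information for $\beta_0$. It gives the local minimax error at each individual distribution, and one estimator attains that error at all of them, up to logarithmic factors in the sample size. For scalar errors under the conditions of Corollary 3, the exponent which decides the rate is the centre exponent of the difference of two errors.

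Several questions remain. We have not determined the logarithmic factors or a limit distribution. For very irregular $F$, a logarithmic change in the sample size can change $\delta_\nu$ by more than a logarithmic factor. The lower bound concerns Lipschitz neighbourhoods, so faster rates may be possible when the support is known to be smoother. Finally, our constants are large and Step 4 is expensive. The estimator establishes what is attainable, and we have not studied its numerical performance.

## 6 Appendix

We write $c$ and $C$ for positive constants which may change between occurrences and depend only on the constants in the assumptions. The relation $x\asymp y$ means $cy\le x\le Cy$. Put $\phi(x)=\min(x,x^2)$. We use three known results.

- (Vapnik and Chervonenkis 1971) Suppose that a class of sets picks out at most $\Pi$ subsets from any $2K$ points, where $K\ge32$. Then, for $K$ independent and identically distributed points, all the relative frequencies are within $1/4$ of the corresponding probabilities, except with probability at most $4\Pi\exp(-K/128)$.
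- (Warren 1968; Goldberg and Jerrum 1995) If $p\ge l$, then $p$ real polynomials of degree at most $b$ in $l$ variables take at most $(22bp/l)^l$ sign patterns in $\{-,0,+\}^p$.
- (Efron–Stein inequality; see Boucheron et al. 2013, Theorem 3.1) If $M$ is a square-integrable function of independent variables and $M_j$ does not depend on the $j$th variable, then $\operatorname{Var}M\le\sum_j\mathbb E(M-M_j)^2$.

**Lemma 3** *Let $F$ be a finite measure.*

(i) *For each $\rho>0$, with constants depending only on $\rho$ and $q$,*
$$s^{-q}\int\phi\{\nu F(B(z,\rho s))\}\,\mathrm dz\asymp J_\nu(s;F)\asymp J_\nu(\rho s;F).$$

(ii) *If $F$ has total mass $p$ and is carried by $l$ Borel sets of diameter at most $s$, then $J_\nu(s;F)\ge\nu^2p^2/(l+\nu p)$.*

*Proof* Put $\Lambda(s)=\int\phi\{\nu F(B(z,s))\}\,\mathrm dz$. A ball of radius $2s$ is the union of $2^q$ balls of radius $s$, and $\phi(\sum_{i\le2^q}x_i)\le4^q\sum_i\phi(x_i)$. Hence $\Lambda(s)\le\Lambda(2s)\le C\Lambda(s)$. By Fubini's theorem,
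$$\Lambda(s)=\nu\int\!\!\int_{B(u,s)}\min\{1,\nu F(B(z,s))\}\,\mathrm dz\,F(\mathrm du).$$
This gives $\Lambda(s/2)\le s^qJ_\nu(s;F)\le\Lambda(2s)$, and (i) follows.

For (ii), make the sets disjoint and let $x_i$ be $\nu$ times their masses. By the Cauchy–Schwarz inequality,
$$J_\nu(s;F)\ge\sum_i\frac{x_i^2}{1+x_i}\ge\frac{(\sum_ix_i)^2}{\sum_i(1+x_i)}.\qquad\square$$

**Lemma 4** *Let $\pi(\beta,s,\theta)$ be the probability that a block rejects $(\beta,s,\theta)$. For $n\ge n_0(d,q)$, the following holds with probability at least $1-1/n$. The set $\mathcal C_n$ contains $\beta_0$, and it contains no $\beta$ for which $\pi(\beta,s,\theta)>3/4$ for some $s$ and $\theta$.*

*Proof* At $\beta=\beta_0$, the vectors $\psi(r_i)$ depend only on the errors. Given the errors, the summands of $T$ are independent and symmetric. Conditioning further on the summands up to sign, we find that $|T|^2$ has conditional mean $Q$. Thus $\pi(\beta_0,s,\theta)\le1/10$.

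Now fix the data in $2K$ blocks. Each $r_i$ is a linear function of $(\beta/s,1/s)\in\mathbb R^{d+1}$. In each block and each coordinate $l$, consider the order, including ties, of the numbers $r_{il}\pm1$ and $r_{il}\pm2$. These orders are determined by the signs of $O(n^2)$ affine functions, so at most $n^C$ of them occur.

Given the orders, these numbers cut $\mathbb R^q$ into boxes whose endpoints are affine in $(\beta/s,1/s)$. On each box, $N$ is constant, and each $\kappa(z-r_i)$ is either zero or a fixed polynomial in $z-r_i$. It follows that $|T|^2-10Q$ is a polynomial of degree at most $18q$ in $(\beta/s,1/s)$. These $2K$ polynomials take at most $(CK)^{d+1}$ sign patterns.

Therefore the rejection regions, indexed by $(\beta,s,\theta)$, pick out at most $n^C$ subsets from the $2K$ blocks. Since $K\ge(\log n)^2$, all the rejection frequencies are within $1/4$ of $\pi(\beta,s,\theta)$ with probability at least $1-1/n$, for large $n$. Both assertions follow. $\square$

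We next bound the power of one block. Fix $\beta\ne\beta_0$, $s$ and $\theta$, and let the error distribution be arbitrary. After dividing the responses, errors and coefficients by $s$, we may take $s=1$. Conditions (B), (T) and (C) are unaffected by this rescaling.

Write $\beta_0-\beta=te$ with $|e|=1$, so that $t=|\beta-\beta_0|/s$ in the original units. Suppose that $t\le1/(4A)$, and put $\tau_i=(X_i-\mathbb EX_1)e$. A common translation of the residuals changes neither $T$ nor $Q$, so we may take $r_i=U_i+t\tau_i$. Under (B) we have $\|t\tau_i\|\le1/2$. Define
$$g(z)=m\,\mathbb E\kappa(z-U_1),\qquad\mu_\rho(z)=m\,\mathbb P\{U_1\in B(z,\rho)\},\qquad\mu(z)=\mathbb EN(z).$$
Then
$$c\mu_{1/2}\le g\le\mu_{3/2}\le\mu\le\mu_{5/2}.\tag{7}$$
Finally, put
$$G_\theta=\int\frac{\nabla g^{\mathrm T}\Sigma_e\nabla g}{(1+\mu)^\theta},\qquad I_\theta=\int\frac{\mu^2}{(1+\mu)^\theta},\qquad H_\theta=\int\mu^2(1+\mu)^{1-2\theta}.$$

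**Lemma 5** *Assume* (B). *For each $c_1>0$ there are $t_0\in(0,1/(4A)]$ and $C$, depending only on $c_1$, $A$ and $q$, with the following property. If $G_\theta\ge c_1I_\theta$ and $t\le t_0$, then*
$$1-\pi(\beta,s,\theta)\le\frac{CH_\theta}{t^2I_\theta^2}.$$

*Proof* By (7), $|\nabla g(z)|\le C\mu(z)$, and $\nabla g$ is $C\mu(z)$-Lipschitz on $B(z,1/2)$. Let $M$ be the conditional mean of $e^{\mathrm T}T$ given the first $m$ observations. Since $X_{i+m}$ is independent of $r_i$ and $\mathbb E\tau_1=0$, Taylor's formula gives
$$M=\int a(z)^{\mathrm T}b(z)\,\mathrm dz,\qquad b(z)=\mathbb E\{\tau_1g(z-t\tau_1)\}=-t\Sigma_e\nabla g(z)+O(t^2\mu(z)).\tag{8}$$

Let $N'(z)$ be the count $N(z)$ with one observation left out. It is binomial with parameters $m-1$ and $\mu(z)/m$. Consequently
$$\mathbb E\frac1{1+N'}=\frac{1-(1-\mu/m)^m}{\mu}\asymp\frac1{1+\mu},\qquad\mathbb E\frac1{(1+N')^2}\le\mathbb E\frac2{(1+N')(2+N')}\le\frac C{(1+\mu)^2}.\tag{9}$$
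Whenever $\nabla\kappa(z-r_j)\ne0$, the observation $j$ is counted in $N(z)$. Hence
$$\mathbb Ea(z)=\mathbb E\{(1+N'(z))^{-\theta}\}\,\mathbb E\nabla g(z-t\tau_1)=\mathbb E\{(1+N'(z))^{-\theta}\}\{\nabla g(z)+O(t\mu(z))\}.$$
Combining this with (8) and (9), we obtain, for small enough $t_0$,
$$\mathbb E(e^{\mathrm T}T)\le-ctG_\theta+Ct^2I_\theta\le-ctI_\theta.\tag{10}$$

Next, $|a|\le CN^{1-\theta}\mathbf 1\{N\ge1\}$, so that $\mathbb E|a|^2\le C\mu(1+\mu)^{1-2\theta}$. Also $|\psi(u)|^2\le C\int\kappa(z-u)|a(z)|^2\,\mathrm dz$. Therefore
$$\mathbb EQ\le C\int\mu\,\mathbb E|a|^2\le CH_\theta.\tag{11}$$
The expected conditional variance of $e^{\mathrm T}T$, given the first $m$ observations, is at most $\mathbb EQ$.

It remains to bound the variance of $M$. Deleting the observation $j\le m$ changes $a(z)$ by at most $C(1+N'(z))^{-\theta}\mathbf 1\{\|z-r_j\|\le2\}$, where $N'$ omits $j$. We also have $|b|\le C\mu$. The Efron–Stein and Cauchy–Schwarz inequalities, together with (9), give
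$$\operatorname{Var}M\le C\int\mu\,|b|^2\,\mathbb E(1+N')^{-2\theta}\le CH_\theta .$$
Hence $\operatorname{Var}(e^{\mathrm T}T)\le CH_\theta$.

If the block does not reject, then either $|e^{\mathrm T}T|\le|\mathbb E(e^{\mathrm T}T)|/2$ or $40Q\ge|\mathbb E(e^{\mathrm T}T)|^2$. The result now follows from (10), (11) and the inequalities of Chebyshev and Markov. $\square$

### 6.1 Proof of Theorem 1

Part (i) is contained in Lemma 4. For (ii), we first show that
$$1-\pi(\beta,s,1)\le\frac{C}{t^2J_m(s)}+o(1)\qquad\text{if }s\ge\sigma\log n\text{ and }t\le t_0,\tag{12}$$
where $t_0>0$ depends only on $A$ and $q$, and the remainder depends only on $n$ and $q$.

Condition on $\|Z_i\|\le\log n$ throughout the block. This keeps the observations independent and identically distributed, and it changes $\pi$ by at most $2qn\exp\{-(\log n)^2/2\}$. After rescaling to $s=1$, we have $\|U_i-V_i\|\le1$. By (7) and Lemma 3(i), for each fixed $\rho\ge3/2$,
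$$H_1=I_1\asymp\int\phi(\mu_\rho)\asymp J_m(1).\tag{13}$$
In view of Lemma 5, (12) will follow once we prove that $G_1\ge cJ_m(1)$.

Let $\Omega$ be the union of the unit lattice cubes which meet $B(u,2)$ for some $u\in S(e,5)$. Take one such cube $E$, with its point $u$, so that $E\subset B(u,3)$. By the definition of $S(e,5)$, there is a vector $w=\Sigma_e^{1/2}v$ with $|v|\le5A$ and $\operatorname{dist}(u+w,S)\ge5$. By (B), $\|w\|\le5A^2$.

The function $g$ vanishes at distance 2 or more from $S$, and so it vanishes on $E+w$. Therefore, for $z\in E$,
$$g(z)^2=\Big\{\int_0^1w^{\mathrm T}\nabla g(z+xw)\,\mathrm dx\Big\}^2\le25A^2\int_0^1(\nabla g^{\mathrm T}\Sigma_e\nabla g)(z+xw)\,\mathrm dx .$$
Put $\mu^*=\mu_{5A^2+3}$, so that $\mu(z+xw)\le\mu^*(z)$. Divide the last display by $1+\mu^*(z)$, integrate over $E$, and sum over the cubes. Their $5A^2$-neighbourhoods have bounded overlap, and so
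$$\int_\Omega\frac{g^2}{1+\mu^*}\le CG_1 .$$
Since $g\le\mu^*$, we have $\min(g,1)^2(1+\mu^*)\le2\phi(\mu^*)$. The Cauchy–Schwarz inequality and (13) now give
$$\Big\{\int_\Omega\phi(g)\Big\}^2\le\int_\Omega\frac{g^2}{1+\mu^*}\ \int2\phi(\mu^*)\le CG_1J_m(1).\tag{14}$$

To bound the left side from below, let $F'=F|_{S(e,5)}$, and let $F''$ be the convolution of $F'$ with the conditioned distribution of $\sigma Z_1$. The function $m\kappa*F''$ is at most $g$ and vanishes outside $\Omega$. By Lemma 3(i) and (T),
$$\begin{aligned}\int_\Omega\phi(g)&\ge c\int\phi\{mF''(B(z,1/2))\}\,\mathrm dz\ge c\int\phi\{mF''(B(z,2))\}\,\mathrm dz\\&\ge c\int\phi\{mF'(B(z,1))\}\,\mathrm dz\ge cJ_m(5;F')\ge cJ_m(1).\end{aligned}$$
Together with (14), this shows that $G_1\ge cJ_m(1)$, and (12) is proved.

Return to the original units, and let $|\beta-\beta_0|>\delta_{n_-}$. By (6), there is $s_0>\sigma$ with
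$$J_{n_-}(s_0)\ge\max\{1,\ s_0^2/|\beta-\beta_0|^2\}.$$
Take $s=\max\{s_0\log n,\ |\beta-\beta_0|/t_0\}$. Then (12) applies, and
$$t^2J_m(s)\ge\frac m{n_-}\,t^2J_{n_-}(s_0)\ge\frac{(\log n)^4}{4}\min\{t_0^2,(\log n)^{-2}\}\to\infty .$$
Thus $\pi(\beta,s,1)>3/4$ for $n\ge n_0(A,d,q)$, and Lemma 4 completes the proof. $\square$

### 6.2 Proof of Theorem 2

Write $\delta=\delta_{n_+}$. We may assume that $\delta>0$. Put $W_i=\max(R_i,\sigma)$. By (6), $J_{n_+}(s)\le\max(1,s^2/\delta^2)$ for all $s>\sigma$. A union bound gives $\mathbb P(R_1\le s)\le J_{n_+}(s)/n_+$. Since $W_1<s$ is impossible for $s\le\sigma$, we conclude that
$$\mathbb P(W_1<s)\le\frac{s^2}{n_+\delta^2}\quad(s\ge\delta),\qquad\mathbb E(W_1^{-2};W_1\ge\delta)\le\frac{1+\log n_+}{n_+\delta^2}.\tag{15}$$
The second inequality follows from the first on integrating $2s^{-3}\min\{1,s^2/(n_+\delta^2)\}$ over $s\ge\delta$.

We now choose $\Phi$ at random. Let $\chi(u)=\max(1-\|u\|,0)$. Let $\omega_{jk}$, for $j\in\mathbb Z$ and $k\in\mathbb Z^q$, be independent vectors with density $\prod_l\cos^2(\pi x_l/2)$ on $[-1,1]^q$. This density has finite Fisher information. Define
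$$\Phi(u)=u+\sum_j\eta_j2^j\sum_k\omega_{jk}\,\chi(2^{-j}u-k),\tag{16}$$
where the $\eta_j\ge0$ vanish for large positive $j$ and satisfy $\sum_j\eta_j\le2^{-q-1}\epsilon$. At most $2^q$ terms of each level $j$ are nonzero at any point, so $\Phi\in\mathcal L(\epsilon)$.

Let $\mathcal J=\{j:\delta\le2^j\le\delta n_+^{1/2}\}$, a set with $O(\log n)$ elements. For part (i), take $\eta_j=c\epsilon/\log n$ on $\mathcal J$ and $\eta_j=0$ elsewhere. For part (ii), recall that $\nu^{1/2}\delta_\nu$ is nonincreasing. There is thus a fixed $j_0$ such that $\mathcal J\subset[-C\log n,j_0]$ for large $n$. Take $\eta_j=c\epsilon/(1+j^2)$ for $j\le j_0$ and $\eta_j=0$ for $j>j_0$, which does not depend on $n$. In both cases,
$$\eta=\min_{j\in\mathcal J}\eta_j\ge c\epsilon(\log n)^{-2}.$$

Suppose that $R_i\ge4\delta$. Let $j(i)$ be the largest $j\in\mathcal J$ with $2^{j+1}\le R_i$, and let $k(i)$ be a lattice point nearest to $2^{-j(i)}V_i$. The corresponding term in (16) vanishes at every $V_l$ with $l\ne i$. We call $\omega_i=\omega_{j(i)k(i)}$ the *private coefficient* of the observation $i$. It enters $\Phi(V_i)$ with a multiplier
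$$c_i\ge\eta\,2^{j(i)-1}\ge\eta\min(R_i,\delta n_+^{1/2})/8 .$$
Different observations have different private coefficients. If $R_i<4\delta$, put $c_i=0$ and $\omega_i=0$. In either case,
$$\max(c_i,\sigma)\ge\eta\min(W_i,\delta n_+^{1/2})/8\qquad\text{whenever }W_i\ge4\delta.\tag{17}$$

Compare $\beta_0=0$ with $\beta_0=2\delta e$, for a unit vector $e$. Reveal to the statistician all the $X_i$, all the $V_i$, and all the coefficients which are not private. The revealed variables have the same distribution under the two hypotheses. Given these variables, the responses are independent, and
$$Y_i=X_i\beta_0+(\text{a known vector})+c_i\omega_i+\sigma Z_i .$$
Convolution does not increase Hellinger distance. The squared Hellinger distance between the two conditional distributions of $Y_i$ is therefore at most $C\min\{1,\delta^2/\max(c_i,\sigma)^2\}$. By subadditivity, (15) and (17), the squared Hellinger distance between the two joint distributions is at most
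$$Cn\,\mathbb P(W_1<4\delta)+\frac{Cn\delta^2}{\eta^2}\Big\{\mathbb E(W_1^{-2};W_1\ge\delta)+\frac1{n_+\delta^2}\Big\}\le\frac{Cn\log n}{\eta^2n_+}\le\frac{C}{\epsilon^2\log n}.$$

The total variation distance thus tends to zero. Hence, for any estimator, the probability that $|\tilde\beta-\beta_0|\ge\delta$, averaged over $\Phi$ and the two values of $\beta_0$, is at least $1/2-o(1)$. This proves (i). For an equivariant estimator this probability does not depend on $\beta_0$. Fatou's lemma for bounded functions then gives
$$\mathbb E_\Phi\limsup_n\mathbb P_{\Phi,\beta_0}(|\tilde\beta_n-\beta_0|\ge\delta_{n_+})\ge1/2,$$
which proves (ii).

For symmetric $F$, impose $\omega_{j,-k}=-\omega_{jk}$ and $\omega_{j0}=0$, so that $\Phi$ is odd. Redefine $R_i$ as the distance from $V_i$ to $\{\pm V_l:l\ne i\}\cup\{-V_i\}$. Then $k(i)\ne0$, and the private coefficient again affects only the observation $i$. Since $\phi\{n_+F(B(0,s/2))\}\le J_{n_+}(s)$, we have
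$$\mathbb P(R_1\le s)\le2J_{n_+}(s)/n_++F(B(0,s/2))\le3\max\{1,J_{n_+}(s)\}/n_+ .$$
So (15) holds with an extra factor 3, and the rest of the proof is unchanged. $\square$

### 6.3 Proof of Theorem 3

We apply Lemma 5 with $\theta=0$, again rescaling to $s=1$. The integral $\int\mu_\rho^2$ equals $m^2$ times the expected volume of $B(U_1,\rho)\cap B(U_2,\rho)$. By (7) and (C),
$$I_0\asymp\int g^2\asymp m^2\Gamma(1),\qquad\sup\mu^2\le m^2\Gamma(5)\le CI_0 .$$
It follows that $H_0\le C(I_0+I_0^{3/2})$.

Let $p_1,\dots,p_k$ be orthonormal eigenvectors of $\Sigma_e$ with eigenvalues at least $1/A$. For $\rho\ge1$, let $P=\sum_lx_lp_l$, where $x$ is uniform on $[0,\rho]^k$, and put $\bar g(z)=\mathbb Eg(z-P)$. Integrating the gradient along segments gives
$$\int(g-\bar g)^2\le C\rho^2G_0 .$$

Let $P'$ be an independent copy of $P$. The vector $P$ falls in any given ball of radius 2 with probability at most $C\rho^{-k}$, and $\|P-P'\|\le k\rho$. By (C),
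$$\int\bar g^2=m^2\,\mathbb E(\kappa*\kappa)(U_1-U_2+P-P')\le Cm^2\rho^{-k}\Gamma(k\rho+2)\le C\rho^{D-k}\int g^2,$$
with $C$ independent of $\rho$. Fix $\rho$ so large that $C\rho^{D-k}\le1/4$. The last two displays then yield $G_0\ge c\int g^2\ge cI_0$.

Now let $|\beta-\beta_0|>b_{n_-}$, and take $s=|\beta-\beta_0|/t_0$ in the original units. Then $s>b_{n_-}$, so that $I_0\ge cm^2\Gamma(s)\ge c(m/n_-)^2\to\infty$. Lemma 5 gives $\pi(\beta,s,0)\to1$ uniformly, and Lemma 4 proves the first assertion.

For the second, we may assume that $b_\nu>0$. If $J_\nu(s)\ge1$, then $\nu^2\Gamma(s)\ge1$, and so $s\ge b_\nu$. Since $\nu^2\Gamma(b_\nu/2)<1$ and $D\le2$, condition (C) gives
$$J_\nu(s)\le\nu^2\Gamma(s)\le4As^2/b_\nu^2 .$$
The assertion follows from (6). $\square$

### 6.4 Proofs of Lemmas 1 and 2

*Proof of Lemma 1* The lower bound is trivial if $\delta_{n_+}=0$. Otherwise, (15) and Markov's inequality give $\mathbb P(\Delta_n<\delta_{n_+})\le n(2+\log n_+)/n_+\to0$.

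For the upper bound, let $x>\delta_{n_-}$. Choose $s>\sigma$ with $J_{n_-}(s)\ge\max(1,s^2/x^2)$, and put $M=\#\{i:R_i\le s\}$. Then
$$\mathbb EM\ge cJ_n(s)\ge c(\log n)^6\max(1,s^2/x^2).$$
Deleting $V_i$ changes $M$ only if $R_i\le s$. The change is at most $1+2^q$, because the points whose only neighbour within distance $s$ is $V_i$ lie in $B(V_i,s)$ and are more than $s$ apart. By the Efron–Stein inequality, $\operatorname{Var}M\le C\,\mathbb EM$. Hence $\Delta_n^{-2}\ge M/s^2\ge x^{-2}$, except with probability at most $C(\log n)^{-6}$. Let $x$ decrease to $\delta_{n_-}$. $\square$

*Proof of Lemma 2* (i) Let $u\in S$. The ellipsoid $\{u+\Sigma_e^{1/2}v:|v|\le\rho s\}$ contains $c\rho^k$ points which are more than $4s$ apart. If all of them were within distance $s$ of $S$, then $S\cap B(u,(A\rho+1)s)$ would contain $c\rho^k$ points more than $2s$ apart. This would imply $c\rho^k\le A(A\rho+1)^D$, which fails for a large constant $\rho$. Thus $S(e,s)=S$ once $A$ is enlarged.

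(ii) By compactness, the largest eigenvalue of $\Sigma_e$ is bounded below. Let $p$ be a corresponding unit eigenvector, and let $u_0$ maximize $p^{\mathrm T}u$ on $S$. The tangent space at $u_0$ is orthogonal to $p$. Since $S$ is compact and $C^1$, there is $\rho>0$, independent of $p$, such that
$$|p^{\mathrm T}(u-u')|\le|u-u'|/2$$
for all $u,u'\in S$ within Euclidean distance $2\rho$ of $u_0$.

If $u\in S$, $|u-u_0|\le\rho$ and $0<x\le\rho/2$, it follows that $|u+xp-u'|\ge x/2$ for all $u'\in S$. Hence there is $s_0>0$ such that, for large $A$, $F(S(e,s))\ge c$ whenever $s\le s_0$. The set $S$ is covered by $Cs^{-D}$ sets of diameter $s$, and $F(B(u,s))\le Cs^D$. Lemma 3(ii) therefore gives
$$J_\nu(s;F|_{S(e,s)})\ge c\min(\nu,\nu^2s^D)\ge cJ_\nu(s;F).$$
For $s>s_0$, the displacement $\sqrt q\,(s+\operatorname{diam}S)\,p$ shows that $S(e,s)=S$ for large $A$. $\square$

### 6.5 Proofs of the corollaries

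*Proof of Corollary 1* The lower bound is Theorem 2(i). For the upper bound, let $\Phi\in\mathcal L(\epsilon)$, and let $F_\Phi$ be the distribution of $\Phi(V_1)$. Both $\Phi$ and its inverse are 2-Lipschitz. Thus
$$J_\nu(s/2;F)\le J_\nu(s;F_\Phi)\le J_\nu(2s;F),\tag{18}$$
and the same holds for restrictions of $F$ and their images. In particular, $\delta_\nu(F_\Phi,\sigma)\le2\delta_\nu(F,\sigma)$.

Let $u\in S(e,2s)$, with corresponding displacement $w=\Sigma_e^{1/2}v$. Then $\|w\|\le2A^2s$, and
$$\operatorname{dist}(\Phi(u)+w,\Phi(S))\ge\operatorname{dist}(\Phi(u+w),\Phi(S))-\epsilon\|w\|\ge2(1-\epsilon)s-2\epsilon A^2s\ge s .$$
By (18) and Lemma 3(i), $F_\Phi$ satisfies (T) with a constant depending only on $A$ and $q$. Apply Theorem 1(ii). $\square$

*Proof of Corollary 2* Lemma 3(ii) gives $J_\nu(s)\ge c\min(\nu,\nu^2s^D)$. In (6), take $s=\max(2\sigma,C\nu^{-2/D})$ if $D<2$, and $s=\max(2\sigma,\nu^{-1/D})$ if $D\ge2$. This shows that $\delta_\nu\le C\gamma_\nu$ for large $\nu$.

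Under the mass condition, $J_\nu(s)\le\min(\nu,A\nu^2s^D)$. Any $s$ allowed in (6) then satisfies $s\ge\max(\sigma,c\nu^{-2/D})$ and
$$sJ_\nu(s)^{-1/2}\ge c\max(s\nu^{-1/2},\ s^{1-D/2}\nu^{-1})\ge c\gamma_\nu .$$
Theorem 1 and Corollary 1 complete the proof. $\square$

*Proof of Corollary 3* Fix $D\in(\xi,1)$. Potter's bounds for regularly varying functions give $t_1>0$ such that $\Gamma(\rho t)\le2\rho^D\Gamma(t)$ whenever $\rho\ge1$ and $\rho t\le t_1$. Since $0<\Gamma(t_1)\le\Gamma\le1$ on $[t_1,\infty)$, condition (C) holds with $k=1$. Moreover, $b_\nu=\nu^{-2/\xi+o(1)}$.

For $\Phi\in\mathcal L(1/2)$, the correlation integral of $F_\Phi$ lies between $\Gamma(t/2)$ and $\Gamma(2t)$. So (C) holds uniformly in $\Phi$, and $b_\nu$ changes by a factor of at most 2. The result follows from Theorems 2(i) and 3. $\square$
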